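\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pol}{\Phi_{\mathrm{pol}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Stationarity without Convergence:\\ The Last Iterate of Muon Can Escape to Infinity on Least Squares}
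\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Li and Tan recently proved that, under suitable diminishing learning rates, the gradient at the last iterate of Muon tends to zero whether or not the Newton--Schulz input is stabilized. We ask whether the iterate itself converges, and show that the answer depends on the stabilizer $\eps$.
For $\eps=0$, convergence fails even with exact gradients on a perfectly conditioned least-squares problem with two measurements. From an open set of initializations, the loss decays like the squared learning rate while the iterate travels along the solution set a distance proportional to the sum of the learning rates. This happens for every number of practical quintic steps and every momentum coefficient, and also for the exact polar factor with positive momentum. On nonlinear losses, bounded iterates can follow any prescribed flow to arbitrary accuracy while the loss tends to zero.
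For $\eps>0$, we prove that bounded iterates converge with finite length on losses with the \L{}ojasiewicz property, with exact or persistently noisy gradients. The known density-one gradient rates then hold at every iteration.
This convergence is not uniform in $\eps$. On our least-squares problem, learning rates of order $t^{-p}$ with $p<1$ carry the iterate to distance $\Theta(\eps^{-(1-p)/p})$, and for $p=1$ the limit itself diverges like $\log(1/\eps)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Muon updates a weight matrix along an approximately orthogonalized momentum \cite{jordan}. Implementations divide the momentum by its Frobenius norm plus a small stabilizer $\eps$, and then apply a few quintic Newton--Schulz (NS) steps. Average gradient bounds for this practical method are now available \cite{peng,wang}. Li and Tan \cite{litan} went further and proved \emph{last-iterate stationarity}, $\nabla F(W_t)\to0$, on smooth lower-bounded objectives. Their diminishing-step theorem covers $\eps=0$ and $\eps>0$ alike, and its rate is better for $\eps=0$.

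The output of training, however, is the matrix $W_t$. An overparameterized model has a continuum of minimizers, which make different predictions on new data. Stationarity does not say whether the algorithm ever settles on one of them. We therefore study the stronger property
\[
 W_t\longrightarrow W_\infty\quad\text{as }t\to\infty .
\]
Gradient descent has this property on least squares and, along bounded trajectories, on every real-analytic loss \cite{absil}. One might expect the same of Muon once the learning rate is annealed, since the oscillations caused by normalization then shrink to zero.

We show that this expectation is wrong. The oscillations do shrink, but orthogonalization can turn a fixed fraction of each step into motion along the set of minimizers. This motion does not show up in the loss, and a nonsummable learning rate does not stop it. A positive stabilizer does stop it, but in our example only after the learning rate has fallen to order $\eps$.

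\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Escape to infinity on least squares.} We construct a least-squares problem on which unstabilized Muon satisfies $F(W_t)\asymp\eta_t^2$ and $W_t=(\sum_{s<t}\eta_s)v+O(1)$ with $v\ne0$. This holds for every slowly decreasing schedule and an open set of initial points (Theorem~\ref{thm:escape}). The theorem covers the practical quintic and the exact polar factor. Sending the momentum coefficient to one does not prevent the escape (Proposition~\ref{prop:growing}).

\item \textbf{Arbitrary dynamics at zero loss.} Boundedness and a Polyak--\L{}ojasiewicz (PL) inequality do not restore convergence. While its loss vanishes, Muon can simulate any smooth flow on a compact manifold (Theorem~\ref{thm:universal}).

\item \textbf{Convergence under stabilization, and its cost.} For $\eps>0$ and losses with the \L{}ojasiewicz property, we upgrade both stationarity theorems of \cite{litan} to convergence of bounded iterates, with pointwise rates (Theorem~\ref{thm:converge}). On the least-squares example we find the exact order of the distance traveled as $\eps\downarrow0$ (Theorem~\ref{thm:cost}).
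\end{itemize}

Table~\ref{tab:compare} places these results next to the closest earlier ones. We know of no previous convergence theorem for the iterates of Muon on general analytic losses, and of no previous example in which they diverge on a quadratic while the loss tends to zero.

\begin{table}[!htb]
\centering
\caption{Last-iterate behavior of Muon. Here $S_t=\sum_{s<t}\eta_s$.}
\label{tab:compare}
\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Work} & \textbf{Method} & \textbf{Loss} & \textbf{Conclusion}\\
\midrule
Do et al.~\cite{do} & Finite NS, $\eps>0$ & Strongly convex (exact gradients) & $W_t$ converges\\
Li--Tan~\cite{litan} & Finite NS, $\eps\ge0$ & Smooth & $\nabla F(W_t)\to0$\\
\midrule
\textbf{This work} & Finite NS, $\eps=0$; polar & Least squares & $\norm{W_t}\asymp S_t$ can occur\\
\textbf{This work} & Finite NS, $\eps=0$ & Locally PL & Any flow can occur\\
\textbf{This work} & Finite NS, $\eps>0$ & \L{}ojasiewicz & Bounded $W_t$ converges\\
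\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:escape} and~\ref{sec:universal} give the nonconvergence results, and Section~\ref{sec:stabilized} treats positive stabilization. The appendices contain the complete proofs.

\section{Related Work}\label{sec:related}

\paragraph{Convergence and nonconvergence of Muon.}
The closest work is \cite{litan}, whose algorithmic model, spectral bounds and descent--tracking potential we use. Do, Dereich and Jentzen \cite{do} bound the distance to a unique minimizer, and show that asymmetric noise can keep Muon away from it. Parshakova et al.\ \cite{parshakova} give nonsmooth convex problems that Muon fails to minimize. In these counterexamples the method does not reach the optimal loss. In ours it does, with exact gradients on a smooth objective.

\paragraph{Quadratic models and cycles.}
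The behavior of Muon on quadratics, including its constant-step oscillations, is studied in \cite{gonon,shulgin,jawanpuria}. Rhee et al.\ \cite{rhee} describe oscillations around the solution manifold in matrix factorization and the need to anneal the learning rate. Our quintic example bifurcates from the scalar two-cycle of \cite[Proposition~4.1]{litan}. Our polar example uses a roots-of-unity cycle, a device that comes from heavy-ball counterexamples \cite{lessard,goujaud}. The new feature is that the cycle closes up in the residual but not in the parameters.

\paragraph{Motion along minimizers and implicit bias.}
Gunasekar et al.\ \cite{gunasekar} observed that the least-squares solution selected by steepest descent can depend on the step size. SGD and normalized gradient descent drift along a manifold of minimizers by $O(\eta^2)$ per step \cite{liwang,arora}, which is summable for Robbins--Monro schedules. The drift found here is of order $\eta$. Wu et al.\ \cite{wu} use the near-linearity of the stabilized map at small inputs to show that stabilization changes the implicit bias of Muon in classification.

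\paragraph{Convergence of iterates.}
Finite-length arguments based on the \L{}ojasiewicz inequality are classical \cite{absil,attouch}. We handle noise by adding a tail sum to the potential, in the spirit of \cite{tadic,limilzarek}. Frank--Wolfe iterates can fail to converge on specially constructed smooth convex functions \cite{bolte}. Our use of the Nash embedding theorem to realize arbitrary flows follows an idea of Tao \cite{tao}.

\section{Preliminaries}\label{sec:setup}

\subsection{Problem Setup and Muon Update}
Parameters lie in $\RR^{d_1\times d_2}$, equipped with the Frobenius inner product and norm. The letters $c,C$ denote positive constants that may change from line to line.

\begin{assumption}\label{ass:smooth}
$F$ is bounded below and $\nabla F$ is $L$-Lipschitz.
\end{assumption}

Write $g_t=\nabla F(W_t)$, and let $G_t=g_t+\zeta_t$ be the gradient estimate. For deterministic $\eta_t>0$, $\beta_t\in[0,1)$ and $\theta_t\in[0,1]$, Muon is the recursion
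\begin{equation}\label{eq:muon}
\begin{gathered}
 M_t=\beta_tM_{t-1}+(1-\beta_t)G_t,\qquad N_t=\theta_tM_t+(1-\theta_t)G_t,\\
 D_t=\Phi(N_t),\qquad W_{t+1}=W_t-\eta_tD_t .
\end{gathered}
\end{equation}
Ordinary momentum corresponds to $\theta_t=1$ and Nesterov momentum to $\theta_t=\beta_t$. We set
\[
 \alpha_t=1-\beta_t,\qquad \gamma_t=1-\theta_t\beta_t,\qquad S_t=\sum_{s<t}\eta_s,
\]
so that $N_t=(1-\gamma_t)M_{t-1}+\gamma_tG_t$.

Let $P(s)=3.4445s-4.7750s^3+2.0315s^5$ be the practical quintic, and let $\varphi=P^{\circ J}$ for a fixed $J\ge1$. For a compact singular value decomposition $N=U\diag(\sigma_i)V^\top$, the finite NS map and the polar map are
\[
 \Phi_\eps(N)=U\diag\Bigl(\varphi\Bigl(\frac{\sigma_i}{\norm N+\eps}\Bigr)\Bigr)V^\top,
 \qquad \pol(N)=UV^\top .
\]
Both send $0$ to $0$. The map $\Phi_\eps$ is a matrix polynomial in $N/(\norm N+\eps)$. In particular, $\Phi_0$ is smooth away from zero, and $\norm{\Phi_\eps(N)-\Phi_0(N)}\le C\eps/\norm N$.

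\subsection{Properties of the Finite Newton--Schulz Map}
The convergence results use the following known estimates.

\begin{lemma}[{\cite[Lemma~3.2]{litan}}]\label{lem:map}
There are $0<\ell_J\le u_J<\infty$, depending only on $J$, such that for $\eps\ge0$ and $R=\norm N>0$,
\[
 \frac{\ell_JR}{R+\eps}\le\norm{\Phi_\eps(N)}\le\frac{u_JR}{R+\eps},\qquad
 \ip N{\Phi_\eps(N)}\ge\max\Bigl\{\frac{\ell_JR^2}{R+\eps},\ \frac{\eps}{u_J}\norm{\Phi_\eps(N)}^2\Bigr\}.
\]
\end{lemma}

The nonconvergence results use the shape of $\varphi$ at its first local maximum. The next lemma is proved in Appendix~\ref{app:fold}.

\begin{lemma}[A fold of the quintic]\label{lem:fold}
For every $J\ge1$ there is $\sigma_*\in(0,1/\sqrt2)$ such that, with $\tau_*=(1-2\sigma_*^2)^{1/2}$,
\[
 \varphi'(\sigma_*)=0,\qquad \varphi''(\sigma_*)<0,\qquad \varphi'''(\sigma_*)>0,\qquad
 \sigma_*|\varphi''(\sigma_*)|>|\varphi'(\tau_*)|.
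\]
\end{lemma}

\section{Escape to Infinity on Least Squares}\label{sec:escape}

Throughout this section gradients are exact and
\begin{equation}\label{eq:ls}
 F(W)=\tfrac12\dist(W,\cK)^2,
\end{equation}
where $\cK$ is a subspace of codimension two. This is least squares with two orthonormal measurements. It is convex and satisfies the PL inequality with condition number one.

\begin{theorem}[Escape along the solution set]\label{thm:escape}
Fix $\beta_t\equiv\beta\in[0,1)$ and $\theta_t\equiv\theta\in[0,1]$. Consider either
\begin{enumerate}
\item[(i)] $\Phi=\Phi_\eps$, with any $J\ge1$ and $\min\{d_1,d_2\}\ge4$; or
\item[(ii)] $\Phi=\pol$, with $\theta\beta>0$ and $\min\{d_1,d_2\}\ge5$. In this case read $\eps=0$ below.
\end{enumerate}
There exist a subspace $\cK$, a nonzero $v\in\cK$, a nonempty open set $\mathcal W$, and $\rho,c,C>0$, all independent of $\eps$ and of the learning rates, with the following property. If $M_0=0$, $W_1\in\eta_1\mathcal W$, and
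\begin{equation}\label{eq:slow}
 \Bigl|\frac{\eta_{s+1}}{\eta_s}-1\Bigr|+\frac{\eps}{\eta_s}\le\rho\qquad\text{for all }s<t,
\end{equation}
then $c\eta_t\le\norm{g_t}\le C\eta_t$ and
\begin{equation}\label{eq:drift}
 \norm{W_t-W_1-S_tv}\le C\Bigl(\eta_1+\sum_{s<t}|\eta_{s+1}-\eta_s|+\eps t\Bigr).
\end{equation}
In case \textup{(ii)}, $v=\diag(\frac13,\frac13,\frac13,0,\dots,0)$.
\end{theorem}

For example, take $\eps=0$ and $\eta_t=\eta_0(t+t_0)^{-p}$ with $0<p<1$ and $t_0\ge1/\rho$. Then
\[
 F(W_t)\asymp t^{-2p},\qquad \norm{W_t}\asymp t^{1-p}.
\]
The training loss vanishes, but the distance to every fixed solution diverges. If the data come from a ground-truth matrix, the test error under isotropic measurements grows like $S_t^2$. Translating the problem moves the open set to a neighborhood of any prescribed initial point. The bound \eqref{eq:drift} also applies to stabilized Muon for as long as $\eps$ is small compared with the learning rate.

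The escape is caused by orthogonalization. With plain normalization, $\Phi(N)=N/\norm N$, the iterates stay in $W_1+\cK^\perp$ and converge whenever $g_t\to0$. The next corollary shows that the escape does not rely on an exact choice of data or initialization.

\begin{corollary}[Perturbed data and random initialization]\label{cor:robust}
Let $\eps=0$ and $M_0=0$, and let $(\eta_t)$ be nonincreasing, nonsummable, and satisfy \eqref{eq:slow} for all $t$.
\begin{enumerate}
\item[(a)] In case \textup{(i)}, there is a nonempty open set of triples $(A_1,A_2,W_1)$ for which Muon on $\frac12\ip{A_1}W^2+\frac12\ip{A_2}W^2$ has loss $O(\eta_t^2)$ and $\norm{W_t}\asymp S_t$.
\item[(b)] In case \textup{(ii)}, let $W_1$ have independent $\mathcal N(0,s^2)$ entries, with any fixed $s>0$. For each $K\ge1$ there is a least-squares problem on $\RR^{5K\times5K}$ on which $\norm{W_t}\asymp S_t$ with probability at least $1-e^{-cK}$. The constant $c$ does not depend on $K$.
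\end{enumerate}
\end{corollary}

The stochastic theorem of Li and Tan uses momentum coefficients that tend to one:
\begin{equation}\label{eq:schedule}
 \eta_t=\eta_0t^{-p},\qquad \beta_t=1-\alpha_0t^{-q},\qquad \theta_t\equiv1\ \text{ or }\ \theta_t\equiv\beta_t .
\end{equation}
These schedules do not prevent the escape either. Thus, for $\eps=0$, the conclusion of \cite[Theorem~5.2]{litan} cannot be strengthened to convergence, or even boundedness, of the iterates on quadratics.

\begin{proposition}[Escape under increasing momentum]\label{prop:growing}
Let $\Phi=\Phi_0$, $J\ge1$ and $\min\{d_1,d_2\}\ge4$. There are $\cK$ and a nonzero $v\in\cK$ with the following property. For every schedule \eqref{eq:schedule} with $0<p\le1$, $0<q<1$ and $0<\alpha_0<1$, there is a nonempty open set of $(W_1,M_0)\in\RR^{d_1\times d_2}\times\cK^\perp$ from which $\norm{g_t}=O(\eta_t)$ and $W_t/S_t\to v$.
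\end{proposition}

\subsection{Proof Sketch: Attracting Asymmetric Cycles}
After division by $\eta_t$, the two residuals and their momenta follow an almost autonomous recursion in $\RR^4$. On a symmetric two-cycle of this recursion, consecutive updates cancel because $\Phi$ is odd. On a general cycle, only the two measured components of the total update must vanish. The remainder lies in $\cK$ and accumulates. We therefore look for an attracting cycle with a nonzero remainder.

For the polar map, first let the loss be the variance of three diagonal entries. With positive momentum, the update can repeat the sign patterns $(+,-,-)$, $(-,+,-)$, $(-,-,+)$. After three steps the differences between the entries are restored, but every entry has increased by $\eta$. This cycle is only neutrally stable. Coupling it weakly to a $2\times2$ rotation block makes it attracting.

For the quintic, we use the measurements
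\begin{equation}\label{eq:data}
 A_1=\diag(\chi,-\chi,0,\delta),\qquad A_2=\diag(\sigma,\sigma,\tau,0),
\end{equation}
with $\sigma$ slightly beyond the fold $\sigma_*$. The second residual changes sign at every step. Since $\varphi'(\sigma)<0$, this oscillation pushes the first residual away from zero, and it settles at a positive multiple of $\eta_t$. The fourth diagonal entry of $N_t$ is then always positive, so the fourth diagonal entry of $W_t$ decreases forever. One averaging lemma handles both constructions; see Appendix~\ref{app:escape}.

\section{Arbitrary Dynamics at Zero Loss}\label{sec:universal}

Convergence theorems for analytic losses usually assume bounded iterates, and Theorem~\ref{thm:escape} leaves room for such a result. To rule it out, we bend the solution set. The drift can then be steered along any vector field.

\begin{theorem}[Universality]\label{thm:universal}
Let $\Phi=\Phi_0$, use exact gradients, and fix $J\ge1$, $\beta\in[0,1)$ and $\theta\in[0,1]$. Let $Y$ be a smooth vector field on a closed Riemannian manifold $\cX$, with time-$h$ flow $Y^h$, and let $\xi>0$. There exist a matrix size, a smooth $F\ge0$ satisfying Assumption~\ref{ass:smooth}, an open set $\mathcal U$ on which $F\le C\norm{\nabla F}^2$, a smooth map $\Pi:\mathcal U\to\cX$, and $\rho>0$ such that the following holds. Suppose
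\[
 \sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2\le\rho,\qquad \sup_t|\eta_{t+1}/\eta_t-1|\le\rho .
\]
Then there is an open set of initial points, mapped onto $\cX$ by $\Pi$, from which Muon with $M_0=0$ stays in a compact subset of $\mathcal U$, has $F(W_t)\le C\eta_t^2$, and does not converge. Moreover, for some $h_t\in[c\eta_t,C\eta_t]$,
\[
 \dist\bigl(\Pi(W_{t+1}),\,Y^{h_t}(\Pi(W_t))\bigr)\le\xi h_t\qquad(t\ge1).
\]
If $\cX$ is a point, $F$ can be taken real-analytic on $\mathcal U$.
\end{theorem}

Thus $\Pi(W_t)$ integrates $Y$ with velocity error at most $\xi$ over an infinite time span. The proof, in Appendix~\ref{app:universal}, replaces the four diagonal entries in \eqref{eq:data} by four angles. The fourth angle is defined on a copy of $\cX\times S^1$, embedded so that descending this angle generates $Y$.

\section{Convergence of the Iterates under Stabilization}\label{sec:stabilized}

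We say that $F$ has the \emph{\L{}ojasiewicz property} at $W^*$ if, for some $\nu\in[\frac12,1)$,
\begin{equation}\label{eq:loj}
 |F(W)-F(W^*)|^\nu\le C\norm{\nabla F(W)}\qquad\text{for all }W\text{ near }W^* .
\end{equation}
Real-analytic functions and $C^1$ semialgebraic functions have this property at every point \cite{absil,attouch}.

\begin{theorem}[Convergence and pointwise rates]\label{thm:converge}
Let Assumption~\ref{ass:smooth} hold and let $\Phi=\Phi_\eps$ with $\eps>0$. Consider either
\begin{enumerate}
\item[(a)] exact gradients, with $\sum_t\eta_t=\infty$ and with $\eta_t/\alpha_t$ nonincreasing and eventually at most $\eps/(4Lu_J)$; or
\item[(b)] martingale-difference noise $\zeta_t$ with bounded conditional variance, and a schedule \eqref{eq:schedule} with $0<\alpha_0\le1$ and $2(1-p)<q<p\le1$.
\end{enumerate}
Almost surely, the following holds. If $F$ has the \L{}ojasiewicz property at some accumulation point of $(W_t)$, or if $F-\inf F\le C\norm{\nabla F}^2$ everywhere, then $W_t$ converges to a stationary point, and
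\[
 \sum_t\norm{W_{t+1}-W_t}<\infty,\qquad \norm{g_t}=o(S_t^{-1/2}).
\]
\end{theorem}

Regime (a) contains the constant steps of \cite[Theorem~4.2]{litan}, and regime (b) contains all schedules of \cite[Theorem~5.2]{litan}. On an analytic loss, either $\norm{W_t}\to\infty$ or the iterates converge. In the second case, the density-one rates $t^{-1/2}$ and $t^{-(1-p)/2}$ of \cite[Theorem~6.3]{litan} hold with no exceptional iterations.

In particular, every positive $\eps$ makes Muon converge on the problem of Theorem~\ref{thm:escape} under a decaying nonsummable schedule. How far the iterates go, however, is governed by $\eps$.

\begin{theorem}[Dependence on the stabilizer]\label{thm:cost}
Take the problem and an initialization from Theorem~\ref{thm:escape}\textup{(i)}, with $\eta_t=\eta_0(t+t_0)^{-p}$, $0<p\le1$ and $t_0\ge2/\rho$. For each $\eps>0$, the iterates converge to some $W_\infty(\eps)\in\cK$. As $\eps\downarrow0$,
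\begin{align*}
 \sup_t\norm{W_t-W_1}\asymp\sum_t\norm{W_{t+1}-W_t}&\asymp\eps^{-(1-p)/p}&&\text{if }p<1,\\
 W_\infty(\eps)&=\eta_0\log(1/\eps)\,v+O(1)&&\text{if }p=1 .
\end{align*}
\end{theorem}

\subsection{Proof Sketch: Dissipation Controls Length}
For $\eps>0$, the update vanishes with its input. Once $\eta_t/\alpha_t$ is a small multiple of $\eps$, a descent--tracking potential pays for every step, up to a summable noise term. The \L{}ojasiewicz inequality converts this dissipation into finite length. For Theorem~\ref{thm:cost}, the drift formula \eqref{eq:drift} applies until $\eta_t\asymp\eps$, and the same potential bounds the remaining motion uniformly in $\eps$. Appendix~\ref{app:stabilized} gives the details.

\paragraph{Scope.}
The nonconvergence results concern exact gradients, no weight decay, and open sets of initializations. We do not claim that every underdetermined problem shows the effect. For instance, it cannot occur for $\norm{XW-Y}^2$ with $M_0=0$, because the updates then remain in the span of the measurements. For the quintic, the drift speed $\norm v$ comes from a perturbation argument and is not optimized.

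\appendix

\section{Supporting Results for Section~\ref{sec:setup}: Preliminaries}\label{app:fold}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Since $P'(s)=3.4445-14.325s^2+10.1575s^4$ is quadratic in $s^2$, the following facts are checked by direct substitution.
\begin{enumerate}
\item The first positive zero $s_1$ of $P'$ lies in $(0.554,0.555)$. On $[0,s_1]$, $P$ is increasing and concave. Also $P''(s_1)<-8.9$ and $P'''(s_1)>8$.
\item $P(0.17)>s_1$. On $[0,0.17]$ we have $P(s)\le3.4445s$ and $P'(s)\ge3.4445(1-4.16s^2)\ge3$.
\item $|P'|\le2$ on $[0.6,1.14]$. Moreover, $P$ maps $[0.68,1.14]$ into itself: its values at the two endpoints and at the interior critical point are $1.136\ldots$, $0.763\ldots$ and $0.681\ldots$.
\end{enumerate}
By fact 2, for $j\ge2$ there is $s_j\in(0,0.17\cdot3^{2-j}]$ with $P(s_j)=s_{j-1}$. Set $\sigma_*=s_J$ and $\psi=P^{\circ(J-1)}$, so that $\varphi=P\circ\psi$ and $\psi(\sigma_*)=s_1$. On $[0,\sigma_*]$, $\psi$ is a composition of increasing concave maps. Hence $\psi''(\sigma_*)\le0$, and $\psi'(\sigma_*)\ge3^{J-1}$ by fact 2. At $\sigma_*$ the chain rule gives
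\[
 \varphi'=0,\qquad \varphi''=P''(s_1)\psi'^2<0,\qquad \varphi'''=P'''(s_1)\psi'^3+3P''(s_1)\psi'\psi''>0 .
\]
Furthermore,
\[
 \sigma_*\psi'(\sigma_*)=s_1\prod_{j=2}^J\frac{s_jP'(s_j)}{P(s_j)}\ge s_1\Bigl(1-4.16\sum_{j\ge2}s_j^2\Bigr)\ge0.47,
\]
so $\sigma_*|\varphi''(\sigma_*)|\ge8.9\cdot0.47\cdot3^{J-1}>2^J$. Finally, $\tau_*\in[0.6,1]$ if $J=1$, and $\tau_*\in[0.68,1]$ if $J\ge2$. Fact 3 therefore gives $|\varphi'(\tau_*)|\le2^J$.
\end{proof}

\section{Proofs for Section~\ref{sec:escape}: Escape to Infinity}\label{app:escape}

\subsection{Reduction and an Averaging Lemma}
Given matrices $A_1,A_2$, define $\cA n=n_1A_1+n_2A_2$ for $n\in\RR^2$, and let $\cK=\ker\cA^*$. For the loss $\frac12|\cA^*W|^2$ we have $g_t=\cA r_t$, where $r_t=\cA^*W_t$. If $M_0=\cA m_0$, then $M_t=\cA m_t$ and $N_t=\cA n_t$. For $\Phi=\Phi_0$ or $\pol$, the recursion becomes
\begin{equation}\label{eq:reduced}
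 n_t=(1-\gamma_t)m_{t-1}+\gamma_tr_t,\qquad m_t=\beta_tm_{t-1}+\alpha_tr_t,\qquad r_{t+1}=r_t-\eta_t\Gamma(n_t).
\end{equation}
Here $\Gamma(n)=\cA^*\Phi(\cA n)$ is homogeneous of degree zero. For constant $\beta,\theta$ and $z=(x,w)\in\RR^2\times\RR^2$, put
\[
 n(z)=(1-\gamma)w+\gamma x,\qquad \cT z=\bigl(x-\Gamma(n(z)),\ \beta w+\alpha x\bigr).
\]
Then $z_t=(r_t,m_{t-1})/\eta_t$ satisfies $z_{t+1}=(\eta_t/\eta_{t+1})\cT z_t$. Along an orbit of $\cT$ with $w_1=0$,
\[
 n(z_t)=\sum_{l=0}^{t-1}a_lx_{t-l},\qquad a_0=\gamma,\quad a_l=(1-\gamma)\alpha\beta^{l-1}\quad(l\ge1).
\]
These weights sum to one and satisfy $a_0>a_1\ge a_2\ge\cdots\ge0$. If $\theta\beta>0$, then also $a_1>a_2$.

\begin{lemma}[Weakly attracting cycles]\label{lem:cycle}
Let $(x_t^0)$ be a $k$-periodic sequence in $\RR^2\setminus\{0\}$, and put $n_t^0=\sum_{l\ge0}a_lx^0_{t-l}$. Let $(U_t)$ be a $k$-periodic sequence of open subsets of $\RR^2\setminus\{0\}$. Suppose that $\Gamma$ depends on a parameter $\mu>0$ and
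\[
 \Gamma(n)=x_t^0-x_{t+1}^0+\mu R_t^\mu(n)\qquad(n\in U_t),
\]
where $R_t^\mu\to R_t$ in $C^1$ on compact subsets of $U_t$ as $\mu\downarrow0$. Assume that
\begin{enumerate}
\item[(H1)] $n_t^0\in U_t$, $\sum_{t=1}^kR_t(n_t^0)=0$, and $\sum_{t=1}^kDR_t(n_t^0)$ is symmetric positive definite;
\item[(H2)] there are arbitrarily small $o\in\RR^2$ such that $\sum_{l=0}^{t-1}a_l(x^0_{t-l}+o)\in U_t$ for all $t\ge1$.
\end{enumerate}
Then for every sufficiently small $\mu$ there are a $k$-periodic orbit $(z_t^*)$ of $\cT$, a $k$-periodic sequence of compact sets $K_t\subset U_t$ containing $n(z_t^*)$, a nonempty open $\mathcal O\subset\RR^2$, and constants $\rho_0,c,C>0$ and $b\in(0,1)$ with the following property. Every finite or infinite sequence with $z_1\in\mathcal O\times\{0\}$ and $|z_{s+1}-\cT z_s|\le e_s\le\rho_0$ satisfies
\begin{equation}\label{eq:shadow}
 n(z_t)\in K_t,\qquad |x_t|\ge c,\qquad |z_t-z_t^*|\le Cb^t+C\sum_{s<t}b^{t-s}e_s .
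\end{equation}
\end{lemma}

\begin{proof}
Let $(w_t^0)$ be the periodic solution of $w_{t+1}=\beta w_t+\alpha x_t^0$. Use the coordinates $o_t=x_t-x_t^0$ and $y_t=w_t-w_t^0-o_t$. As long as $n(z_t)\in U_t$, an exact orbit obeys
\[
 n(z_t)=n_t^0+o_t+(1-\gamma)y_t,\qquad o_{t+1}=o_t-\mu R_t^\mu(n(z_t)),\qquad y_{t+1}=\beta y_t+\mu R_t^\mu(n(z_t)).
\]
Near the origin, one period therefore acts by
\[
 \Psi(o,y)=\bigl(o-\mu Q^\mu(o,y),\ \beta^ky+\mu\widetilde Q^\mu(o,y)\bigr).
\]
Here $\widetilde Q^\mu$ is bounded in $C^1$, and $Q^\mu$ converges in $C^1$ to
\[
 Q(o,y)=\sum_{t=1}^kR_t\bigl(n_t^0+o+(1-\gamma)\beta^{t-1}y\bigr).
\]

\emph{Existence.} The fixed points of $\Psi$ are the zeros of $(Q^\mu,(1-\beta^k)y-\mu\widetilde Q^\mu)$. By (H1), the limit of this map has a nondegenerate zero at the origin. Hence $\Psi$ has a fixed point that tends to the origin as $\mu\downarrow0$. It defines $(z_t^*)$.

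\emph{A basin independent of $\mu$.} By (H1), we can fix $\varrho<\frac12\min_t|x_t^0|$ such that, for small $\mu$, the operator norm of $I-\mu\partial_oQ^\mu$ is at most $1-2c\mu$ on the box $\{|o|\le\varrho,\ |y|\le\varrho\}$. Use the norm $|o|+K\mu|y|$, where $K$ is large and independent of $\mu$. On the box, the derivative of $\Psi$ then has norm at most
\[
 \max\{1-2c\mu+CK\mu^2,\ \beta^k+C/K+C\mu\}\le1-c\mu .
\]
Consider the points with $|y|\le\varrho$ that are within $\varrho/2$ of the fixed point in this norm. For small $\mu$ this set lies in the box, and it is invariant because $\beta^k\varrho+C\mu\le\varrho$. It contains $\mathcal B=\{|o|\le\varrho/4,\ |y|\le\varrho\}$. So all of $\mathcal B$ is attracted to the fixed point.

\emph{Zero initial momentum.} Take $o$ as in (H2) with $|o|\le\varrho/8$, and start from $(x_1^0+o,0)$. In the limiting system $\mu=0$, the orbit has $n(z_t)\in U_t$, $o_t=o$ and $y_t=\beta^{t-1}y_1$. It therefore reaches the interior of $\mathcal B$ after a fixed number of periods. By continuity, the same is true for small $\mu$.

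\emph{Perturbations.} Now fix $\mu$. The exact orbit just constructed converges to the cycle, has $n(z_t)\in U_t$, and keeps $x_t$ away from zero. Choose a small ball around the fixed point. Over a finite time, sequences with nearby initial points and small $\rho_0$ stay close to this orbit, so they enter the ball. After that, each period multiplies the distance to the fixed point by at most $1-c\mu$, and adds at most $C$ times the errors made during the period. For small $\rho_0$ the sequence remains in the ball, and \eqref{eq:shadow} follows.
\end{proof}

\subsection{The Cycle for the Quintic}\label{app:quintic}
Let $c_0=|\varphi''(\sigma_*)|/2$. In \eqref{eq:data}, padded with zeros if necessary, take positive entries with
\[
 \sigma=\sigma_*+\mu,\qquad \delta^2=c_0\mu/\varphi'(0),\qquad 2\sigma^2+\tau^2=2\chi^2+\delta^2=1 .
\]
Then $A_1,A_2$ are orthonormal, so $\frac12|\cA^*W|^2$ is the loss \eqref{eq:ls}. On a diagonal matrix of norm one, $\Phi_0$ applies $\varphi$ to each entry. Hence, at $n=(\sin\vartheta,\cos\vartheta)$ and with $s_\pm=\sigma\cos\vartheta\pm\chi\sin\vartheta$,
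\[
 \Gamma_1=\chi[\varphi(s_+)-\varphi(s_-)]+\delta\varphi(\delta\sin\vartheta),\qquad
 \Gamma_2=\sigma[\varphi(s_+)+\varphi(s_-)]+\tau\varphi(\tau\cos\vartheta).
\]
Thus $\Gamma$ commutes with a sign change of either coordinate. We have $\varphi'(\sigma)=-2c_0\mu+O(\mu^2)$. For $\vartheta=O(\sqrt\mu)$, Taylor expansion gives
\begin{equation}\label{eq:expansion}
 \Gamma_1=-c_0\mu\vartheta+c_1\vartheta^3+O(\mu^{5/2}),\qquad
 \Gamma_2=\Gamma_*+c_3\mu-c_2\vartheta^2+O(\mu^2).
\end{equation}
Here $\Gamma_*=2\sigma_*\varphi(\sigma_*)+\tau_*\varphi(\tau_*)>0$ and $c_3\in\RR$. By Lemma~\ref{lem:fold},
\[
 c_1=\frac{\sigma_*|\varphi''(\sigma_*)|}2+\frac{\varphi'''(\sigma_*)}{12}>0,\qquad
 c_2=\frac{\sigma_*|\varphi''(\sigma_*)|+\tau_*^2\varphi'(\tau_*)}2>0 .
\]

Divide the first coordinate of $x$, $w$, $n$ and $\Gamma$ by $\sqrt\mu$. This does not change the form of $\cT$. In the new coordinates, write $\pm$ for $(-1)^{t-1}$, and set
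\[
 U_t=\{n:\ n_1>0,\ \pm n_2>0\},\qquad h=n_1/|n_2| .
\]
Substituting $\tan\vartheta=\sqrt\mu\,h$ in \eqref{eq:expansion} gives $\Gamma=(0,\pm\Gamma_*)+\mu R_t^\mu$ on $U_t$, with
\[
 R_t^\mu\longrightarrow R_t=\bigl(-c_0h+c_1h^3,\ \pm(c_3-c_2h^2)\bigr).
\]
The convergence is locally $C^1$, because all expressions are smooth in $(\sqrt\mu,h)$. Put
\[
 h_*=\sqrt{c_0/c_1},\qquad \bar n=\frac{\Gamma_*}2\sum_{l\ge0}(-1)^la_l,\qquad x_t^0=(h_*\bar n,\ \pm\Gamma_*/2).
\]
Every partial sum of $\sum_l(-1)^la_l$ is at least $a_0-a_1>0$. This proves (H2) with $o=0$, and shows that $n_t^0=(h_*\bar n,\pm\bar n)\in U_t$. At these two points $h=h_*$, so $R_1(n_1^0)+R_2(n_2^0)=0$. Since $dh=(dn_1\mp h_*\,dn_2)/\bar n$ there,
\[
 DR_1(n_1^0)+DR_2(n_2^0)=\frac4{\bar n}\diag(c_0,\ c_2h_*^2).
\]
This proves (H1). Fix a small $\mu$, apply Lemma~\ref{lem:cycle}, and return to the original coordinates.

Let $D_t^*=\Phi_0(\cA n(z_t^*))$ and $v=-\frac12(D_1^*+D_2^*)$. Periodicity of the orbit gives $\cA^*v=0$. The fourth diagonal entry of each $D_t^*$ is $\varphi(\delta n_1/|n|)>0$, so $v\ne0$.

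\subsection{The Cycle for the Polar Factor}
Identify $\RR^2$ with $\mathbb C$, let $\omega=e^{2\pi i/3}$, and define the block-diagonal matrix
\[
 \cA n=\diag\bigl(\re n,\ \re(n\omega^{-1}),\ \re(n\omega^{-2})\bigr)\ \oplus\
 \mu\begin{pmatrix}\re n&-\im n\\ \im n&\re n\end{pmatrix},
\]
padded with zeros if necessary. Since $\cA^*\cA=(\frac32+2\mu^2)I$, the loss $\frac12|\cA^*W|^2$ is a positive multiple of \eqref{eq:ls}. With $\Phi=\pol$ and $M_0=0$, the two losses give the same iterates.

Let $U_t=\{n\ne0:|\arg(n\omega^{-t})|<\pi/6\}$. On $U_t$, the entry $\re(n\omega^{-j})$ is positive if $j\equiv t\pmod3$ and negative otherwise. Therefore
\[
 \Gamma(n)=2\omega^t+2\mu\,n/|n|\qquad(n\in U_t).
\]
Take $R_t(n)=2n/|n|$ and
\[
 x_t^0=\frac{2\omega^t}{1-\omega}=\frac2{\sqrt3}e^{i\pi/6}\omega^t .
\]
The partial sums of $\sum_l\omega^{-l}$ are $1$, $e^{-i\pi/3}$, $0$, repeated. Since $a_0>a_1>a_2$, summation by parts shows that $\sum_{l=0}^{t-1}a_l\omega^{-l}$ is a strictly positive combination of $1$ and $e^{-i\pi/3}$ for $2\le t\le\infty$. Its argument thus lies in $(-\pi/3,0)$.

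It follows that $n_t^0\in U_t$. It also follows that the inclusions in (H2) hold for $o=0$ and $t\ge2$, with a uniform margin. The point $x_1^0$ lies on the boundary of $U_1$, so any small $o$ with $x_1^0+o\in U_1$ satisfies (H2). The three vectors $n_t^0$ are equally spaced on a circle. Hence $\sum_tR_t(n_t^0)=0$ and $\sum_tDR_t(n_t^0)=(3/|n_1^0|)I$, which is (H1).

Fix a small $\mu$ and apply Lemma~\ref{lem:cycle}. Put $D_t^*=\pol(\cA n(z_t^*))$ and $v=-\frac13\sum_{t=1}^3D_t^*$. Over one period, each of the first three diagonal entries equals $+1$ once and $-1$ twice. Periodicity gives $\sum_t\Gamma(n(z_t^*))=0$, so $\cA^*v=0$ and the rotation blocks sum to zero. Thus $v=\diag(\frac13,\frac13,\frac13,0,\dots,0)$.

\subsection{Proofs of Theorem~\ref{thm:escape} and Corollary~\ref{cor:robust}}
\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Use the appropriate cycle and set $\mathcal W=\{W:\cA^*W\in\mathcal O\}$. Let $z_s=(r_s,m_{s-1})/\eta_s$. If \eqref{eq:shadow} holds at time $s$, then $z_s$ is bounded and $\norm{N_s}\ge c\eta_s$. Consequently
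\[
 |z_{s+1}-\cT z_s|\le e_s:=C\Bigl(\Bigl|\frac{\eta_{s+1}}{\eta_s}-1\Bigr|+\frac\eps{\eta_s}\Bigr).
\]
Choose $\rho$ so that $C\rho\le\rho_0/2$ and $b(1+\rho)<1$. By induction, \eqref{eq:shadow} holds up to time $t$. This gives $\norm{g_t}\asymp\eta_t$ and $\norm{M_{t-1}}\le C\eta_t$.

The unstabilized update is Lipschitz on each $K_s$, so $\norm{D_s-D_s^*}\le C(|z_s-z_s^*|+e_s)$. Also $\eta_s\le(1+\rho)^{s-j}\eta_j$ for $j\le s$. Summing \eqref{eq:shadow} therefore yields
\[
 \sum_{s<t}\eta_s\norm{D_s-D_s^*}\le C\Bigl(\eta_1+\sum_{s<t}\eta_se_s\Bigr).
\]
The sequence $D_s^*+v$ is periodic with mean zero, so summation by parts gives
\[
 \Bigl\lVert\sum_{s<t}\eta_s(D_s^*+v)\Bigr\rVert\le C\Bigl(\eta_1+\sum_{s<t}|\eta_{s+1}-\eta_s|\Bigr).
\]
Since $W_t-W_1-S_tv=-\sum_{s<t}\eta_s(D_s+v)$, these two bounds prove \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
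(a) The reduction \eqref{eq:reduced} is valid for arbitrary $A_1,A_2$. Perturbing them by at most $\xi$ changes $\Gamma(n)$ and $\Phi_0(\cA n)$ by $O(\xi)$, uniformly in $n$. For small $\xi$, the preceding proof applies with $e_s$ increased by $C\xi$. It gives $|r_t|=O(\eta_t)$ and $\norm{W_t-W_1-S_tv}\le C(\eta_1+\xi S_t)$. Take $C\xi<\norm v$.

(b) Place one copy of the polar problem on each of $K$ diagonal blocks. The polar map acts blockwise, so the blocks evolve separately. Each block starts in $\eta_1\mathcal W$ independently, with the same positive probability. One such block forces $\norm{W_t}\ge cS_t$ for large $t$. The upper bound holds because the updates are bounded.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:growing}}
\begin{proof}
Use the data of Appendix~\ref{app:quintic} in the original coordinates, and regard $\Gamma$ as a function of the angle. By the $C^1$ expansion there, for small $\mu$ the function $\Gamma_1$ has a zero $\vartheta\sim h_*\sqrt\mu$ with
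\[
 \Gamma_1'(\vartheta)\sim2c_0\mu,\qquad -\Gamma_2'(\vartheta)\sin\vartheta\sim2c_2h_*^2\mu .
\]

\emph{Rescaling.} Let $\Theta=\diag(1,-1)$, which commutes with $\Gamma$. Let $k_\alpha=\gamma/\alpha$, so $k_\alpha=1$ for ordinary momentum and $k_\alpha=2-\alpha$ for Nesterov momentum. Put $x_t=\Theta^tr_t/\eta_t$ and $w_t=\Theta^tm_{t-1}/(\eta_t\alpha_t)$. Then \eqref{eq:reduced} becomes $(x_{t+1},w_{t+1})=\cT_{\pi_t}(x_t,w_t)$, where for $\pi=(\alpha,f,f')$,
\[
 \cT_\pi(x,w)=\bigl(f\,\Theta(x-\Gamma(n)),\ f'\,\Theta(\beta w+x)\bigr),\qquad n=(1-\gamma)w+k_\alpha x .
\]
The factors are $f_t=(1+1/t)^p$ and $f_t'=(1+1/t)^{p+q}$. Thus $\pi_t\to(0,1,1)$ and $|\pi_{t+1}-\pi_t|=O(\alpha_t/t)$.

For $f=f'=1$ and small $\alpha\ge0$, this map has a fixed point at which $n$ has angle $\vartheta$. Its coordinates are determined by
\[
 x_2=\tfrac12\Gamma_2(\vartheta),\qquad w_2=-\frac{x_2}{1+\beta},\qquad w_1=n_1=n_2\tan\vartheta,\qquad x_1=\alpha w_1,
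\]
where $n_2=x_2\bigl(k_\alpha-\frac{1-\gamma}{1+\beta}\bigr)>0$.

\emph{Multipliers.} The derivative of $\Gamma$ has rank one. By the matrix determinant lemma, the characteristic polynomial at the fixed point is
\[
 (z^2-1)(z^2-\beta^2)\bigl[1+b_1K(z)+b_2K(-z)\bigr],\qquad K(z)=\frac{k_\alpha z+1-k_\alpha}{(z-1)(z-\beta)} .
\]
Here $b_1=\Gamma_1'(\vartheta)\cos\vartheta/|n|$ and $b_2=-\Gamma_2'(\vartheta)\sin\vartheta/|n|$ are positive and of order $\mu$.

For Nesterov momentum at $\alpha=0$, we have $K(z)=(2z-1)/(z-1)^2$. Two roots lie near $1$ and solve $(z-1)^2=-b_1(2z-1)/(1+b_2K(-z))$. They are
\[
 z=1\pm i\sqrt{b_1}-b_1+O(\mu^{3/2}),\qquad\text{so}\qquad |z|^2=1-b_1+O(\mu^{3/2})<1 .
\]
The two roots near $-1$ are treated in the same way, with $b_1$ and $b_2$ exchanged.

For ordinary momentum, $K(\pm z)=1/(\pm Z-1-\beta)$ with $Z=z+\beta/z$. The resulting quadratic equation in $Z$ has, at $\alpha=0$, the simple real roots $2-b_1+O(\mu^2)$ and $-2+b_2+O(\mu^2)$. For small $\alpha$ these remain real with $|Z|<2\sqrt\beta$. All four multipliers then have modulus $\sqrt\beta$.

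Fix $\mu$ small enough for both cases. At $\pi=(0,1,1)$ the multipliers are simple and different from $1$. Hence the fixed point, the multipliers and an eigenbasis depend smoothly on $\pi$ nearby. For large $t$, the spectral radius at $\pi_t$ is at most $1-\alpha_t/2+C/t$.

\emph{Tracking.} Let $\Delta_t$ be the distance from $(x_t,w_t)$ to the fixed point of $\cT_{\pi_t}$, measured in this eigenbasis. While $\Delta_t$ is small,
\[
 \Delta_{t+1}\le(1-\alpha_t/2+C/t+C\Delta_t)\Delta_t+C\alpha_t/t .
\]
Since $t\alpha_t\to\infty$, the bound $\Delta_t\le8C/t$ propagates from any sufficiently large time $t_1$. So there is a nonempty open set of states at time $t_1$ from which $|r_t|=O(\eta_t)$ and $\Theta^tn_t/|n_t|\to e_*:=(\sin\vartheta,\cos\vartheta)$. As $\eta_t$ is monotone and nonsummable,
\[
 W_t/S_t\longrightarrow v:=-\tfrac12\bigl(\Phi_0(\cA e_*)+\Phi_0(\cA\Theta e_*)\bigr).
\]
We have $\cA^*v=-(\Gamma_1(\vartheta),0)=0$, and the fourth diagonal entry of $v$ is $-\varphi(\delta\sin\vartheta)\ne0$.

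\emph{Returning to time one.} A step of \eqref{eq:reduced} is continuous wherever $n_t\ne0$. It therefore suffices to show that every $(r_{t+1},m_t)$ with $m_t\ne0$ has a preimage with $n_t\ne0$. The preimage of a nonempty open set then contains a nonempty open set, and we can iterate back from $t_1$.

We need a nonzero solution of $n=n'+s\Gamma(n)$, where $n'=\theta_tm_t+(1-\theta_t)r_{t+1}$ and $s=(1-\theta_t)\eta_t$. If $\theta_t=1$, take $n=m_t$. Otherwise $s>0$. Let $e$ range over the unit vectors in a closed quadrant containing $n'$. On the two bounding axes, $\Gamma(e)$ is parallel to $e$, so $\det(e,n'+s\Gamma(e))$ takes weakly opposite signs there. At a zero of this determinant, $n=n'+s\Gamma(e)$ is a positive multiple of $e$, because $\ip e{n'}\ge0$ and $\ip e{\Gamma(e)}>0$. This $n$ is a solution. The preimage is $r_t=r_{t+1}+\eta_t\Gamma(n)$ and $m_{t-1}=(m_t-\alpha_tr_t)/\beta_t$, where $\beta_t>0$ since $\alpha_0<1$.
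\end{proof}

\section{Proof for Section~\ref{sec:universal}: Arbitrary Dynamics}\label{app:universal}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Fix the data $\chi,\delta,\sigma,\tau$ and the cycle from Appendix~\ref{app:quintic}.

\emph{Four angles.} Let $\cX_1,\cX_2,\cX_3$ be circles in $\RR^2$ of radii $1$, $1$ and $\sigma/\tau$, with their usual angles. On $\cX\times(\RR/2\pi\mathbb Z)$, with coordinates $(y,s)$, consider the metric
\[
 ds^2+|dy+Y(y)\,ds|^2 .
\]
The gradient of the angle $s$ in this metric is the unit vector $(-Y,1)$. By Nash's theorem \cite{nash}, every closed smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Let $\cX_4$ be such an embedded copy, dilated by $\chi/\delta$. If $\cX$ is a point, take a round circle.

Let $\pi_i$ be the nearest-point projection onto $\cX_i$, defined on a thin tubular neighborhood. Let $\psi_i$ be the angle composed with $\pi_i$. On $\cX_i$, the norm of $\nabla\psi_i$ equals $1$, $1$, $\tau/\sigma$ and $\delta/\chi$, respectively. Let $e_i$ be $\nabla\psi_i$ divided by this constant. Since $\psi_i$ is constant along normal segments,
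\begin{equation}\label{eq:frame}
 |e_i(w)|=1+O(\dist(w,\cX_i)),\qquad \ip{e_i(w)}{w-\pi_i(w)}=0 .
\end{equation}

\emph{The loss.} Let $W$ have four rows, and store a vector $w_i$ in row $i$, using disjoint sets of columns. Define
\[
 r(W)=\bigl(\chi\sin(\psi_1-\psi_2+\psi_4),\ \sigma\sin(\psi_1+\psi_2+\psi_3)\bigr),\qquad \psi_i=\psi_i(w_i).
\]
Let $F$ be $\frac12|r|^2$ times a smooth nonnegative cutoff in $(w_1,\dots,w_4)$ that is supported in the tubes and equals one on thinner tubes. Then $F$ satisfies Assumption~\ref{ass:smooth}. Let $\mathcal U$ be the set where each $w_i$ lies in its thinner tube and the cosines of both arguments exceed $\frac12$. Let $\Pi(W)$ be the $\cX$-coordinate of $\pi_4(w_4)$.

The gradient of the $j$th component of $r$ with respect to $w_i$ is $(A_j)_{ii}e_i$ times the corresponding cosine. Since $A_1,A_2$ are orthonormal, $\norm{\nabla F}\ge c|r|$ on $\mathcal U$. This is the PL inequality. Moreover, row $i$ of $\nabla F$ equals $(\cA r)_{ii}e_i+O(|r|^3)$. The other entries of $W$ never change. When all four manifolds are circles, $F$ is analytic on $\mathcal U$.

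\emph{The trajectory.} Let $\Delta_t^2=\sum_i\dist(w_{i,t},\cX_i)^2$. Start from any $W_1\in\mathcal U$ with $\Delta_1^2<\rho$ and $r(W_1)\in\eta_1\mathcal O$. These points form an open set, which $\Pi$ maps onto $\cX$. Put $r_t=r(W_t)$, define $m_t$ and $n_t$ by the first two equations in \eqref{eq:reduced} with $m_0=0$, and let $z_t=(r_t,m_{t-1})/\eta_t$. We show by induction that, for small $\rho$,
\[
 W_t\in\mathcal U,\qquad \Delta_t^2\le\rho+C\sum_{s<t}\eta_s^2,\qquad |z_{s+1}-\cT z_s|=O(\sqrt\rho)\quad(s<t).
\]
All implied constants are independent of $\rho$.

Assume this up to time $t$. Lemma~\ref{lem:cycle} gives $|r_s|\le C\eta_s$ and $|n_s|\ge c\eta_s$ for $s\le t$. Each $e_i$ changes by $O(\eta_s)$ in step $s$, the weights $a_l$ decay geometrically, and the learning rate varies slowly. Hence row $i$ of $N_t$ is
\[
 (\cA n_t)_{ii}\,e_i(w_{i,t})+O(\eta_t^2).
\]
On a matrix with orthogonal rows, $\Phi_0$ keeps the direction of each row and applies $\varphi$ to its normalized length. Row $i$ of $D_t$ is therefore
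\begin{equation}\label{eq:rows}
 c_{i,t}\,e_i(w_{i,t})+O(\eta_t),\qquad c_{i,t}=\Phi_0(\cA n_t)_{ii}+O(\Delta_t).
\end{equation}
The gradient of $\dist(\cdot,\cX_i)^2$ is $2(w-\pi_i(w))$. By \eqref{eq:frame} and \eqref{eq:rows}, $\Delta_{t+1}^2\le\Delta_t^2+C\eta_t^2$. Taylor expansion of $r$ gives
\[
 r_{t+1}=r_t-\eta_t\bigl(\Gamma(n_t)+O(\Delta_t+\eta_t)\bigr).
\]
Thus $|z_{t+1}-\cT z_t|=O(\sqrt\rho)$. The angles move by $O(\eta_t)$ and both sines remain $O(\eta_t)$, so both cosines stay near one. This completes the induction. It also shows that the iterates stay in a compact subset of $\mathcal U$ and that $F(W_t)\le C\eta_t^2$.

The compact sets $K_t$ lie in $\{n_1>0\}$, so $c\le c_{4,t}\le C$ for small $\rho$. Put $h_t=(\delta/\chi)c_{4,t}\eta_t$. By \eqref{eq:rows}, in step $t$ the point $\pi_4(w_4)$ moves by
\[
 h_t\bigl((Y,-1)+O(\sqrt\rho)\bigr)
\]
in the coordinates $(y,s)$. For small $\rho$ this gives the asserted approximation of the flow. The angle $s$ decreases by at least $h_t/2$ in each step, with $h_t\to0$ and $\sum_th_t=\infty$. It therefore winds around the circle forever, and $W_t$ does not converge.
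\end{proof}

\section{Proofs for Section~\ref{sec:stabilized}: Positive Stabilization}\label{app:stabilized}

\subsection{A Descent--Tracking Inequality}
Let $\bar M_0=M_0$ and $\bar M_t=\beta_t\bar M_{t-1}+\alpha_tg_t$. Define the lag $B_t$ and the filtered noise $E_t$ by
\[
 B_t=\bar M_{t-1}-g_t,\qquad E_t=(1-\gamma_t)(M_{t-1}-\bar M_{t-1})+\gamma_t\zeta_t .
\]
Then $N_t-g_t=(1-\gamma_t)B_t+E_t$. Put $\kappa=\eps/u_J$, $\lambda_t=\eta_t/\alpha_t$, and
\[
 V_t=F(W_t)+\frac{2\lambda_t}\kappa\norm{B_t}^2 .
\]
This is a time-varying form of the potential in \cite[Section~4.1]{litan}.

\begin{lemma}\label{lem:energy}
If $\lambda_{t+1}\le\lambda_t\le\kappa/(4L)$, then
\[
 V_{t+1}\le V_t-\frac{\eta_t}4\ip{N_t}{D_t}-\frac{\eta_t}\kappa\norm{B_t}^2+\frac{\eta_t}\kappa\norm{E_t}^2 .
\]
\end{lemma}

\begin{proof}
Write $I_t=\ip{N_t}{D_t}$. By Lemma~\ref{lem:map}, $\kappa\norm{D_t}^2\le I_t$. Young's inequality gives $\norm{N_t-g_t}\norm{D_t}\le I_t/2+(\norm{B_t}^2+\norm{E_t}^2)/\kappa$. Hence, by smoothness,
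\[
 F(W_{t+1})-F(W_t)\le-\eta_t\Bigl(\frac12-\frac{L\eta_t}{2\kappa}\Bigr)I_t+\frac{\eta_t}\kappa\bigl(\norm{B_t}^2+\norm{E_t}^2\bigr).
\]
Since $B_{t+1}=\beta_tB_t-(g_{t+1}-g_t)$, convexity of the squared norm gives
\begin{equation}\label{eq:lag}
 \lambda_{t+1}\norm{B_{t+1}}^2\le(1-\alpha_t)\lambda_t\norm{B_t}^2+L^2\lambda_t^2\eta_t\norm{D_t}^2 .
\end{equation}
Add $2/\kappa$ times \eqref{eq:lag} to the descent bound. Since $\eta_t\le\lambda_t$, the coefficient of $-\eta_tI_t$ is at least $\frac12-\frac18-\frac18=\frac14$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converge}}
\begin{proof}
\emph{The noise tail.} Let $\Lambda_t=\frac2\kappa\sum_{j\ge t}\eta_j\norm{E_j}^2$. We claim that, for some $a>0$,
\begin{equation}\label{eq:tail}
 \Lambda_t=O(S_t^{-1-a})\qquad\text{almost surely}.
\end{equation}
In regime (a), $\Lambda_t=0$. In regime (b), the martingale property gives
\[
 \EE\norm{M_t-\bar M_t}^2\le(1-\alpha_t)\EE\norm{M_{t-1}-\bar M_{t-1}}^2+C\alpha_t^2 .
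\]
As $q<1$, induction shows that the left side is $O(t^{-q})$.  Since $\gamma_t\le2\alpha_t$, also $\EE\norm{E_t}^2=O(t^{-q})$. Choose $b$ with $1-p<b<p+q-1$, which is possible because $q>2(1-p)$. Then $\sum_tt^b\eta_t\norm{E_t}^2$ has finite mean, so $\Lambda_t=O(t^{-b})$ almost surely. This implies \eqref{eq:tail}. The rest of the proof is pathwise and concerns large $t$.

\emph{Dissipation.} Put $X_t=(\norm{D_t}^2+\norm{B_t}^2+\norm{E_t}^2)^{1/2}$. By Lemma~\ref{lem:energy}, $V_t+\Lambda_t$ decreases to a finite limit $F_\infty$. The gap $H_t=V_t+\Lambda_t-F_\infty$ satisfies
\begin{equation}\label{eq:dissipation}
 H_t-H_{t+1}\ge c\eta_tX_t^2 .
\end{equation}
The last term in \eqref{eq:lag} is therefore summable. Since $\sum_t\alpha_t\ge c\sum_t\eta_t=\infty$, we get $\lambda_t\norm{B_t}^2\to0$ and hence $F(W_t)\to F_\infty$.

The standard bound $\norm{\nabla F}^2\le2L(F-\inf F)$ shows that $g_t$ is bounded. If $X_t\le\ell_J/2$, Lemma~\ref{lem:map} gives $\norm{N_t}\le2\eps\norm{D_t}/\ell_J$, and so $\norm{g_t}\le CX_t$. If $X_t>\ell_J/2$, the same bound follows from boundedness of $g_t$. Thus $\sum_t\eta_t\norm{g_t}^2<\infty$ and $\liminf_t\norm{g_t}=0$. Moreover,
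\[
 \norm{g_t}^2-\norm{g_{t+1}}^2\le2L\eta_t\norm{g_t}\norm{D_t}\le C(H_t-H_{t+1}).
\]
Summing up to times at which the gradient tends to zero yields
\begin{equation}\label{eq:gradH}
 \norm{g_t}^2\le CH_t\longrightarrow0 .
\end{equation}

\emph{Finite length.} Let $W^*$ be an accumulation point such that \eqref{eq:loj} holds on a ball around it. Then $F(W^*)=F_\infty$. Under the global PL hypothesis, \eqref{eq:gradH} instead gives $F_\infty=\inf F$, and the inequality $|F(W_t)-F_\infty|^{1/2}\le C\norm{g_t}$ holds at every iterate. In that case take the ball to be the whole space.

In either case we may increase $\nu$. Do so until $k:=1/(2\nu-1)$ lies in $(1,1+a]$. Whenever $W_t$ is in the ball,
\begin{equation}\label{eq:KL}
 H_t^\nu\le C\bigl(\norm{g_t}+(\lambda_t\norm{B_t}^2)^\nu+\Lambda_t^\nu\bigr)\le C(X_t+\Lambda_t^\nu).
\end{equation}
If $X_t>0$, concavity of $x^{1-\nu}$ and \eqref{eq:dissipation} give
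\[
 H_t^{1-\nu}-H_{t+1}^{1-\nu}\ge\frac{c\eta_tX_t^2}{X_t+\Lambda_t^\nu}\ge c\eta_t(X_t-\Lambda_t^\nu).
\]
The inequality between the outer terms is trivial if $X_t=0$. The learning rates are bounded and $k\nu=(k+1)/2>1$, so \eqref{eq:tail} gives $\sum_t\eta_t\Lambda_t^\nu<\infty$. As $\norm{W_{t+1}-W_t}\le\eta_tX_t$, the length traveled from time $t$ up to the first exit from the ball is at most
\[
 CH_t^{1-\nu}+\sum_{j\ge t}\eta_j\Lambda_j^\nu ,
\]
which tends to zero. Starting from a late time at which $W_t$ is close to $W^*$, the trajectory therefore never exits. In both cases it has finite length, and its limit is stationary by \eqref{eq:gradH}.

\emph{The rate.} By \eqref{eq:dissipation}, \eqref{eq:KL} and $2\nu k=k+1$, for all large $t$,
\[
 H_{t+1}\le H_t-c\eta_tH_t^{2\nu}+C\eta_tS_t^{-k-1}.
\]
Choose $K_0$ so that $cK^{2\nu}-C\ge kK$ for all $K\ge K_0$. Take a large $t_1$ and put $K=\max\{K_0,H_{t_1}S_{t_1}^k\}$. Then $KS_{t_1}^{-k}$ is small, so $x\mapsto x-c\eta_tx^{2\nu}$ is increasing on $[0,KS_{t_1}^{-k}]$. If $t\ge t_1$ and $H_t\le KS_t^{-k}$, then
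\[
 H_{t+1}\le KS_t^{-k}-kK\eta_tS_t^{-k-1}\le KS_{t+1}^{-k}.
\]
By induction and \eqref{eq:gradH}, $\norm{g_t}=O(S_t^{-k/2})=o(S_t^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}
\begin{proof}
Convergence follows from Theorem~\ref{thm:converge}(a), since \eqref{eq:ls} satisfies the global PL inequality. All constants below are independent of $\eps$.

\emph{The drifting phase.} Fix $\rho_1\le\rho/2$ so small that $C\rho_1\le\norm v/2$, where $C$ is the constant in \eqref{eq:drift}. Let $T$ be the last time with $\eps/\eta_T\le\rho_1$. Then $T\asymp\eps^{-1/p}$ and $\eps(T-1)\le\rho_1S_T$. Theorem~\ref{thm:escape} gives
\begin{equation}\label{eq:phase1}
 W_T=W_1+S_Tv+O(1+\eps T),\qquad \norm{W_T-W_1}\ge\tfrac12\norm vS_T-O(1).
\end{equation}
The length traveled up to time $T$ is at most $u_JS_T$. The proof of Theorem~\ref{thm:escape} also gives $\norm{g_T}+\norm{M_{T-1}}=O(\eps)$.

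\emph{The transition.} Here $L=1$. Let $T'\ge T$ be the first time with $\lambda_{T'}\le\kappa/4$. Then $T'=O(T)$, and $\eta_t=O(\eps)$ for $t\ge T$. The length traveled between $T$ and $T'$ is therefore $O(\eps T)$. It follows that $\norm{g_{T'}}+\norm{B_{T'}}=O(\eps T)$.

\emph{The dissipative phase.} Let $t\ge T'$. Since $F(W_t)=\frac12\norm{g_t}^2$ and $E_t=0$,
\[
 \sqrt{V_t}\le\norm{g_t}+\norm{B_t}\le\norm{N_t}+2\norm{B_t}.
\]
Lemma~\ref{lem:map} bounds $\ip{N_t}{D_t}$ below by both $(\ell_J/u_J)\norm{N_t}\norm{D_t}$ and $\kappa\norm{D_t}^2$. Lemma~\ref{lem:energy} and the arithmetic--geometric mean inequality then give
\[
 V_t-V_{t+1}\ge c\eta_t\norm{D_t}\bigl(\norm{N_t}+\norm{B_t}\bigr)\ge c\norm{W_{t+1}-W_t}\sqrt{V_t}.
\]
Hence $\norm{W_{t+1}-W_t}\le C(\sqrt{V_t}-\sqrt{V_{t+1}})$; when $V_t=0$, both sides vanish. The remaining length is at most $C\sqrt{V_{T'}}=O(\eps T)$.

The total length after time $T$ is thus $O(\eps T)$. If $p<1$, then $S_T\asymp\eps T\asymp\eps^{-(1-p)/p}$. If $p=1$, then $\eps T=O(1)$ and $S_T=\eta_0\log(1/\eps)+O(1)$. Both claims now follow from \eqref{eq:phase1}.
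\end{proof}

\end{document}
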